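# Sharp Limits on the Block Schedule for Cumulatively Updated Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantee for the cumulatively updated estimating equation (CUEE) estimator of Schifano et al. (2016) can be extended. We consider i.i.d. data and smooth estimating equations of fixed dimension that satisfy a curvature condition. With bounded covariates, this covers Poisson regression with an intercept and nondegenerate logistic regression. For every deterministic sequence of block sizes whose first block is large but holds at most half of the $N$ observations, we give matching upper and lower bounds on the distance from CUEE to the full-data estimator. With $K$ blocks of common size $n\to\infty$, the two are asymptotically equivalent if and only if $K=o(n)$. The known sufficient condition was $K=O(n^\gamma)$ with $\gamma<1/3$. With a diverging first block and otherwise arbitrary sizes, equivalence is guaranteed only up to $(3.02\ldots)\log N$ blocks, and the constant is sharp. On an unending stream of constant or polynomially growing blocks, with a large enough first block, CUEE is inconsistent. For Poisson regression we also prove a lower bound, averaged over the intercept, that applies to every nonanticipating choice of expansion points.

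## 1 Introduction

Large data sets often arrive in blocks that must be summarized and then discarded. For least squares this causes no loss. For a nonlinear estimating equation each summary is an approximation, and one needs to know how the errors accumulate along the stream.

Lin and Xi (2011) linearized the estimating function of each block at its own root. Schifano, Wu, Wang, Yan and Chen (2016) put this method in sequential form, as the cumulative estimating equation (CEE) estimator. To reduce its bias they proposed the CUEE estimator, which linearizes at an intermediary estimator that draws on earlier blocks. Their main theorem states that, for $K$ blocks of size $n$, CUEE is within $o_p(N^{-1/2})$ of the full-data estimator when $K=O(n^\gamma)$. The admissible range is at best $\gamma<1/3$. A remark extends the theorem to unequal blocks with bounded successive ratios.

Later authors quote the exponent $1/3$ as the operating range of the method, and report poor coverage in simulations with many small blocks (Luo and Song, 2020; Wang, Zhang and Sun, 2022). The restriction has been removed for other estimators, notably the renewable estimator of Luo and Song (2020); see Gao et al. (2026) for the penalized case. For one-shot combinations of block estimates, the second-order error is well understood (Zhang, Duchi and Wainwright, 2013; Liu and Ihler, 2014; Rosenblatt and Nadler, 2016). These results do not cover CUEE, whose expansion points follow a recursion of their own. We know of no earlier lower bound for it.

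We show that this recursion discounts each new block twice, so that the first blocks can control the expansion points forever. For smooth i.i.d. models with curvature, and a large first block holding at most half of the data, we obtain the exact order of the error uniformly over block sizes $n_1,\dots,n_K$. When no later block exceeds the total of its predecessors, the order is

$$\frac1{n_1}\prod_{k=2}^K\Big\{1-\Big(\frac{n_k}{n_1+\dots+n_k}\Big)^2\Big\}^2 .$$

For equal blocks, the exponent $1/3$ can therefore be raised to $1$ and no further. For unequal blocks, the extension stated by Schifano et al. is false. In the worst case CUEE tolerates only logarithmically many blocks, whereas CEE tolerates $o(\sqrt N)$.

Section 2 defines the estimators and explains the mechanism. Section 3 gives the error bounds and their consequences. Section 4 asks how much any other intermediary estimator could gain, and Section 5 is a short discussion. All proofs are in the Supplementary Material.

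## 2 Online Updating for Estimating Equations

### 2.1 Notation and Preliminaries

Let $z_1,z_2,\dots$ be i.i.d. observations arriving in blocks of deterministic sizes $n_1,\dots,n_K$. We call these sizes the *schedule*, and put

$$N_k=n_1+\dots+n_k,\qquad N=N_K,\qquad w_k=n_k/N_k .$$

For an estimating function $\psi(z,\beta)\in\mathbb R^p$, let $M_k(\beta)$ be the sum of $\psi(z_i,\beta)$ over block $k$, and let $A_k(\beta)=-\partial M_k(\beta)/\partial\beta'$. Denote the estimate from block $k$ alone by $\hat\beta_{(k)}$, and put $\hat A_k=A_k(\hat\beta_{(k)})$. The full-data estimator $\hat\beta_N$ is a root of $\sum_kM_k$ whenever one exists. The CEE estimator is $\hat\beta^{\rm CEE}=(\sum_k\hat A_k)^{-1}\sum_k\hat A_k\hat\beta_{(k)}$.

Given expansion points $\check\beta_k$, write $B_k=A_k(\check\beta_k)$ and store

$$S_k=\sum_{l\le k}B_l,\qquad a_k=\sum_{l\le k}B_l\check\beta_l,\qquad b_k=\sum_{l\le k}M_l(\check\beta_l).$$

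The sum of the linearized block equations has the solution

$$\tilde\beta_K=S_K^{-1}(a_K+b_K).\tag{1}$$

The CUEE estimator is (1) with the intermediary estimator

$$\check\beta_k=(S_{k-1}+\hat A_k)^{-1}(a_{k-1}+\hat A_k\hat\beta_{(k)}).\tag{2}$$

Any generalized inverse may be used for a singular matrix. We write $\Delta_K=\|\tilde\beta_K-\hat\beta_N\|$, and call $\tilde\beta_K$ *equivalent* to $\hat\beta_N$ if $\sqrt N\Delta_K\to0$ in probability.

### 2.2 Insight from the Linear Case

Let $m_k=S_k^{-1}a_k$ be the weighted mean of the expansion points used so far. Take $\psi(z,\beta)=z-\beta$ with $\operatorname{var}(z)=1$, and let $\bar z_k$ be the mean of block $k$. Then (2) gives

$$\check\beta_k=(1-w_k)m_{k-1}+w_k\bar z_k,\qquad m_k=(1-w_k^2)m_{k-1}+w_k^2\bar z_k .$$

A new block thus enters the memory with weight $w_k^2$ instead of $w_k$. The variance of $m_k$ satisfies

$$v_1=1/n_1,\qquad v_k=(1-w_k^2)^2v_{k-1}+w_k^3/N_k .\tag{3}$$

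For a linear $\psi$ the expansion points do not affect (1). For a nonlinear $\psi$ one expects block $k$ to leave a Taylor remainder of order $n_kv_k$. This suggests an error of order

$$R_K=\frac1N\sum_{k=1}^Kn_kv_k ,$$

which Section 3 confirms. To evaluate $R_K$, define

$$\Pi_K=\prod_{k=2}^K(1-w_k^2),\qquad \theta(\rho)=4-\frac{2\log(2\rho-1)}{\log\rho}\quad(\rho>1).$$

**Proposition 2.1.**

(a) *For every schedule, $\Pi_K^2/n_1\le R_K\le1/n_1$. If $w_k\le1/2$ for all $k\ge2$, then $R_K\le10\,\Pi_K^2/n_1$.*

(b) *For an infinite schedule, $R_K\to0$ if and only if $\sum_kw_k^2=\infty$.*

(c) *If $n_k=\lceil n_1\rho^{k-1}\rceil$ with $1<\rho<(3+\sqrt5)/2$, then $R_K\asymp n_1^{-1}(N/n_1)^{-\theta(\rho)}$, with constants depending only on $\rho$.*

## 3 Asymptotic Results

### 3.1 Error Bounds for Arbitrary Schedules

We use the following conditions. The dimension $p$ is fixed.

- **(C1)** The vector $\psi(z,\beta_0)$ has mean zero, a finite fourth moment, and a positive definite covariance matrix $J$.
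- **(C2)** The matrix $-\partial\psi(z,\beta)/\partial\beta'$ is continuous in $\beta$, symmetric and positive semidefinite. Its mean $H$ at $\beta_0$ is positive definite. On a ball around $\beta_0$, the derivatives of $\psi$ in $\beta$ of orders one to three are continuous and bounded uniformly in $z$.
- **(C3)** The estimate $\hat\beta_{(k)}$ is a function of block $k$. For a constant $C_0$ and all block sizes,
$$E\|\hat A_k-n_kH\|^4\le C_0n_k^2,\qquad E\|\hat A_k(\hat\beta_{(k)}-\beta_0)-M_k(\beta_0)\|^4\le C_0 .$$

Put $\Sigma=H^{-1}JH^{-1}$, and define the quadratic map

$$T(d)=-\tfrac12H^{-1}E\{\partial_\beta^2\psi(z,\beta_0)\}[d,d],\qquad d\in\mathbb R^p .$$

A lower bound needs some curvature, because CUEE is exact for linear equations.

- **(C4)** There is a vector $u$ such that $u'T(d)>0$ for all $d\ne0$.

Throughout, $C$ denotes a constant that depends on the model but not on $K$ or the schedule.

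**Theorem 3.1.** *Under (C1)–(C3), for every schedule and every $\epsilon\in(0,1]$, the CUEE estimator satisfies*

$$P(\Delta_K\ge R_K/\epsilon)\le C(\epsilon+n_1^{-1}).$$

*If also (C4) holds and $n_1\le N/2$, then*

$$P(\Delta_K\le\epsilon R_K)\le C(\epsilon^{1/2}+n_1^{-1/6}).$$

*Hence, under (C1)–(C4), along any sequence of schedules with $n_1\to\infty$ and $n_1\le N/2$, CUEE is equivalent to $\hat\beta_N$ if and only if $\sqrt NR_K\to0$.*

Only the first block has to be large. Later blocks may be rank deficient or have no finite maximum likelihood estimate, as the next result shows.

**Proposition 3.2.** *Consider correctly specified logistic or Poisson regression with the canonical link, bounded covariates $x$, and $E(xx')$ positive definite. Let $\hat\beta_{(k)}$ maximize the block likelihood when a maximizer exists. Otherwise let it be any function of the block whose likelihood is at least that of $\beta=0$. Then (C1)–(C3) hold. Condition (C4) holds in Poisson regression with an intercept, and in logistic regression when $E(xx'1\{x'\beta_0\ne0\})$ is positive definite.*

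**Remark 3.3.** Under (C1)–(C3), $\hat\beta^{\rm CEE}-\hat\beta_N=O_p(K/N)$ whenever $K=o(N)$. Thus CEE is equivalent to $\hat\beta_N$ for every schedule with $K=o(\sqrt N)$. This is the familiar rate for one-shot combination, and Supplement D verifies it under our conditions.

### 3.2 Blocks of Equal Size

For equal blocks we can identify the limit law, and (C4) is not needed. Put

$$\kappa=\sum_{l\ge1}\frac1{l^2(l+1)^2}=\frac{\pi^2}3-3\approx0.29 .$$

**Theorem 3.4.** *Assume (C1)–(C3), and let $n_k=n\to\infty$. If $K\to\infty$, at any rate, then*

$$\big(\sqrt N(\hat\beta_N-\beta_0),\ n(\tilde\beta_K-\hat\beta_N)\big)\xrightarrow{d}\big(Z_0,\ \kappa T(Z)\big),$$

*where $Z_0$ and $Z$ are independent $N(0,\Sigma)$ vectors. If $T\not\equiv0$, then CUEE is equivalent to $\hat\beta_N$ if and only if $K=o(n)$.*

If $K/n\to\lambda\in(0,\infty)$, the limit of $\sqrt N(\tilde\beta_K-\beta_0)$ is $Z_0+\sqrt\lambda\,\kappa T(Z)$. If $K/n\to\infty$ and the $j$th coordinate of $T$ is not identically zero, any interval of width $O_p(N^{-1/2})$ centered at $\tilde\beta_{K,j}$ has coverage tending to zero.

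**Remark 3.5.** Suppose also that the block estimates are roots whenever roots exist. Then $n(\hat\beta^{\rm CEE}-\hat\beta_N)\to E\,T(Z)$ in probability as $n,K\to\infty$ (Supplement D). So CUEE multiplies the leading bias of CEE by $\kappa$, which agrees qualitatively with the simulations of Schifano et al. It does not improve the order of the error, and it adds a random error of that order.

### 3.3 Blocks of Unequal Size

Since $R_K\le1/n_1$, equivalence holds for any $K$ when $n_1/\sqrt N\to\infty$. Once the first block may be as small as $N^\nu$ with $\nu<1/2$, the safe number of blocks becomes logarithmic. For $0\le\nu<1/2$, define $\rho_\nu>1$ and $\tau_\nu$ by

$$\theta(\rho_\nu)=\frac{1/2-\nu}{1-\nu},\qquad \tau_\nu=\frac{1-\nu}{\log\rho_\nu}.$$

The solution is unique (Supplement E). In particular, $\rho_0=1.392\ldots$ solves $\rho^7=(2\rho-1)^4$, and $\tau_0=3.02\ldots$.

**Theorem 3.6.** *Assume (C1)–(C4), fix $\nu\in[0,1/2)$, and consider sequences of schedules with $n_1\to\infty$ and $n_1\ge N^\nu$.*

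(a) *If $\limsup K/\log N<\tau_\nu$, then CUEE is equivalent to $\hat\beta_N$.*

(b) *For each $\tau>\tau_\nu$ there is such a sequence, with nondecreasing block sizes and $K/\log N\to\tau$, along which $\sqrt N\Delta_K\to\infty$ in probability.*

The schedules in (b) are geometric. For growth factors $\rho=1.1$, $1.25$, $1.5$ and $2$, the error exponents $\theta(\rho)$ are about $0.17$, $0.37$, $0.58$ and $0.83$. The exponent exceeds $1/2$ only when the blocks grow by more than 39 percent at each step.

**Remark 3.7.** Remark 3.3 in the arXiv version of Schifano et al. asserts that their theorem holds for unequal blocks if $n_{k-1}/n_k$ is bounded. Take Poisson data with $\psi(y,\beta)=y-e^\beta$, which meets their conditions with $\alpha=1/3$. Let $n_k=nk^4$ and $K=\lceil n^{1/4}\rceil$. Then $n_{k-1}/n_k\le1$, and $K=O(n_k^{1/4})$ for every $k$. The weights $w_k\le5/k$ do not depend on $n$, so $R_K\asymp1/n$, while $N\asymp n^{9/4}$. By Theorem 3.1, $\sqrt N\Delta_K$ diverges at the rate $n^{1/8}$.

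### 3.4 Unending Streams

**Corollary 3.8.** *Assume (C1)–(C4) and fix an infinite schedule.*

(a) *If $\sum_kw_k^2<\infty$, then*
$$\lim_{t\downarrow0}\limsup_{K\to\infty}P(\|\tilde\beta_K-\beta_0\|\le t)\le Cn_1^{-1/6}.$$
*In particular, CUEE is inconsistent once $n_1$ exceeds a constant depending only on the model.*

(b) *If $\sum_kw_k^2=\infty$, then $\limsup_{K\to\infty}P(\|\tilde\beta_K-\beta_0\|>t)\le C/n_1$ for every $t>0$.*

Part (a) covers $n_k=\lceil n_1k^a\rceil$ for every $a\ge0$. It even covers $n_k=\lceil n_1\exp(k^b-1)\rceil$ with $0<b<1/2$, for which $w_k=O(k^{b-1})$. On the schedule $n_k=n_1k^2$, for example, CEE is equivalent to the full-data estimator, while CUEE is inconsistent for every large enough $n_1$.

## 4 Other Intermediary Estimators

Schifano et al. point out that the expansion points in (1) can be chosen freely. We now bound what this freedom can achieve. Call a choice *nonanticipating* if each $\check\beta_k$ is a measurable function of the first $k$ blocks. No storage limit is imposed. One such choice adds the stored vector $b_{k-1}$ to (2):

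$$\check\beta_k=(S_{k-1}+\hat A_k)^{-1}(a_{k-1}+b_{k-1}+\hat A_k\hat\beta_{(k)}).\tag{4}$$

This rule expands at the current overall estimate, which is the idea behind renewable estimation (Luo and Song, 2020). Put $L=\sum_kw_k$. Then $L\le1+\log(N/n_1)$, and $L\sim\log K$ for equal blocks.

**Theorem 4.1.**

(a) *In the Poisson model of Proposition 3.2 with an intercept, fix the slopes, and let $\bar P$ denote probability when the intercept is uniform on $[0,1]$. For every schedule, every nonanticipating choice in (1), and every $\epsilon\in(0,1]$,*
$$\bar P(\Delta_K\le\epsilon L/N)\le C(\epsilon^{1/2}+L^{-1/3}).$$

(b) *Under (C1)–(C3), the choice (4) satisfies $P\{\Delta_K\ge L/(\epsilon N)\}\le C(\epsilon+n_1^{-1/2})$ for every schedule and every $\epsilon\in(0,1]$.*

Part (b) is included to show that (a) is sharp. When $n_1$ and $L$ are large, $L/N$ is the best order attainable by (1) in this model. The proof of (a) identifies the error in the fitted total count with a cumulative Kullback–Leibler loss. That such losses must grow logarithmically is an idea due to Rissanen (1984).

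## 5 Discussion

The weakness of CUEE comes from omitting $b_{k-1}$ in (2). With equal blocks, CUEE then improves on the bias of CEE only by a constant factor. With growing blocks it can be far worse than CEE. Rule (4) needs no extra storage and gives equivalence for every sequence of schedules with $n_1\to\infty$, so it is the natural replacement.

Our results assume fixed dimension, identically distributed data and deterministic block sizes. They do not cover data-dependent merging of blocks. Section 3 concerns the original rule (2). Expanding at the running CEE estimate, as in the description by Wang et al. (2022), is a different rule, to which only Theorem 4.1(a) applies. Finally, Corollary 3.8(b) leaves an exceptional probability of order $1/n_1$. Removing it would require a study of (2) far from $\beta_0$.

---

# Supplementary Material

## A: Proof of Proposition 2.1

Put $s_k=\sqrt{v_k}$, with $s_0=v_0=N_0=0$, and let $q(w)=(1-w)(1+w)^2$. By (3), $\chi_k=N_kv_k$ satisfies

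$$\chi_1=1,\qquad \chi_k=q(w_k)\chi_{k-1}+w_k^3,\qquad NR_K=\sum_kw_k\chi_k .\tag{A.1}$$

**Lemma A.1.** *For every schedule:*

(i) *$N_k^{-1/2}\le s_k\le n_1^{-1/2}$ and $(1-w_k^2)s_{k-1}\le s_k$. For $k\ge2$, $v_k\le(1-w_k^2)v_{k-1}$.*

(ii) *$\sum_{l\le k}n_ls_l\le2N_ks_k$.*

(iii) *$\sum_kw_k^2s_{k-1}\le2n_1^{-1/2}$, $\ \sum_kw_kN_k^{-1/2}\le3n_1^{-1/2}$, and $\sum_kw_k/N_k\le2/n_1$.*

**Proof.** Since $q(w)+w^3=1+w-w^2\ge1$, induction gives $\chi_k\ge1$. For $k\ge2$ it follows that $1/N_k=(1-w_k)/N_{k-1}\le(1-w_k)v_{k-1}$. Substituting in (3),

$$(1-w_k^2)^2v_{k-1}\le v_k\le(1-2w_k^2+w_k^3)v_{k-1}\le(1-w_k^2)v_{k-1}.$$

This proves (i).

By (i), $N_ks_k\ge(1+w_k)N_{k-1}s_{k-1}$. Hence $N_ks_k-N_{k-1}s_{k-1}\ge n_ks_k/2$, and summing gives (ii).

For $k\ge2$, (i) also gives $s_{k-1}-s_k\ge w_k^2s_{k-1}/2$, so the first sum in (iii) telescopes. For the other two, compare the terms with $k\ge2$ to $\int_{n_1}^\infty t^{-3/2}dt$ and $\int_{n_1}^\infty t^{-2}dt$. ∎

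**Proof of Proposition 2.1.** By Lemma A.1, $v_k$ is decreasing and $\Pi_k^2/n_1\le v_k\le\Pi_k/n_1$. Since $R_K$ is the average of the $v_k$ with weights $n_k$, this gives (b) and the first claim of (a).

Now suppose that $w_k\le1/2$ for $k\ge2$. Then $q(w_k)-1\ge w_k/4\ge w_k^3$. Let $P_k=\prod_{l=2}^kq(w_l)=N_k\Pi_k^2/n_1$. From (A.1),

$$\frac{\chi_K}{P_K}=1+\sum_{k\ge2}\frac{w_k^3}{P_k}\le1+\sum_{k\ge2}\Big(\frac1{P_{k-1}}-\frac1{P_k}\Big)\le2 .$$

Also $\chi_k\ge(1+w_k/4)\chi_{k-1}$, so $w_k\chi_k\le5(\chi_k-\chi_{k-1})$. Therefore $NR_K\le5\chi_K\le10P_K$, which completes (a).

In (c), $N_k\asymp n_1\rho^k$ and $w_k=1-1/\rho+O(k\rho^{-k})$, uniformly in $n_1$. For $k\ge2$ the $w_k$ are bounded away from $0$ and $1$. Hence $\prod_{l=j+1}^kq(w_l)\asymp q_\rho^{k-j}$, where

$$q_\rho=(2\rho-1)^2/\rho^3=\rho^{1-\theta(\rho)} .$$

In the stated range $q_\rho>1$, because $\rho^3-(2\rho-1)^2=(\rho-1)(\rho^2-3\rho+1)$. Then (A.1) gives $\chi_k\asymp q_\rho^k$ and $NR_K\asymp q_\rho^K$, as claimed. ∎

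## B: Two Lemmas and the Proof of Proposition 3.2

The change of variables $\beta\mapsto H^{1/2}(\beta-\beta_0)$, $\psi\mapsto H^{-1/2}\psi$ preserves our conditions. It also preserves (1), (2) and (4) whenever the inverses exist, which is the case on all events used below. Unless stated otherwise, we therefore take

$$\beta_0=0,\qquad H=I,\qquad \operatorname{var}\psi(z,0)=\Sigma .$$

Write

$$c_k=\check\beta_k,\qquad \zeta_k=M_k(0),\qquad g_k=\hat A_k\hat\beta_{(k)},\qquad \bar\zeta=N^{-1}\sum_k\zeta_k ,$$

and let $|Y|_j=(E\|Y\|^j)^{1/j}$. We often use the bound $|\sum_it_iY_i|_4\le C(\sum_it_i^2)^{1/2}$, valid for constants $t_i$ and centered i.i.d. $Y_i$ with a finite fourth moment.

**Lemma B.1.** *There is $\delta_0>0$ with the following property. Let $M$ be the estimating function of a sample of size $n$, and let $A=-\partial M/\partial\beta'$. Put $h=M(0)/n$ and $F=\|A(0)/n-I\|$. If $\|h\|\le\delta_0$ and $F\le\delta_0$, then $M$ has a unique root $\hat\beta$, and*

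$$\|\hat\beta\|\le2\|h\|,\qquad\|\hat\beta-h\|\le C(F+\|h\|)\|h\| .$$

**Proof.** For small $\delta_0$, (C2) shows that $\beta\mapsto\beta+M(\beta)/n$ maps the ball of radius $2\delta_0$ into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies the first bound, and Taylor's theorem gives the second. The root is unique in $\mathbb R^p$: for $d\neq0$, the function $t\mapsto-d'M(\hat\beta+td)$ is nondecreasing and has a positive derivative at zero. ∎

**Lemma B.2.** *Let $U_j\ge0$ be random variables, and let $\pi_j\ge0$ be constants summing to one. Then, for $t>0$,*

$$P\Big(\sum_j\pi_jU_j\le t\Big)\le2\sum_j\pi_jP(U_j\le2t).$$

**Proof.** The event on the left implies $\sum_j\pi_j1\{U_j\le2t\}\ge1/2$. Apply Markov's inequality. ∎

**Proof of Proposition 3.2.** In the original coordinates, $\psi=x\{y-\mu(x'\beta)\}$, where $\mu$ is the inverse link. Conditions (C1) and (C2) are immediate, and

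$$T(d)=\tfrac12H^{-1}E\{\mu''(x'\beta_0)(x'd)^2x\}.$$

For (C4), take $u=H(1,0,\dots,0)'$ in the Poisson case. In the logistic case take $u=-H\beta_0$, and use $t\mu''(t)<0$ for $t\ne0$.

For (C3), consider a block of size $n$. On the event in Lemma B.1, Taylor's theorem gives

$$\|\hat A_k-nI\|\le\|A_k(0)-nI\|+C\|\zeta_k\|,\qquad\|g_k-\zeta_k\|\le C\|\zeta_k\|^2/n .$$

These bounds have the required moments. The score has moments of all orders, so the complementary event has probability $O(n^{-j})$ for every $j$. By the Cauchy–Schwarz inequality, it remains only to bound the eighth moments of $\|\hat A_k\|$ and $\|g_k\|$ by a power of $n$.

Let $t_i$ be the fitted linear predictors of the block in the original coordinates. Both norms are at most $C\sum_i\mu'(t_i)(1+|t_i|)$. In the logistic case this is at most $Cn$. In the Poisson case, the likelihood comparison gives $\sum_i(e^{t_i}-y_it_i)\le n$. Since $yt\le y^2+e^t/2$ for $y\ge0$, we obtain $\sum_ie^{t_i}\le2n+2\sum_iy_i^2$. As $e^t(1+|t|)\le1+e^{2t}$,

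$$\sum_ie^{t_i}(1+|t_i|)\le n+\Big(2n+2\sum_iy_i^2\Big)^2,$$

whose $L^8$ norm is $O(n^2)$. ∎

## C: Proof of Theorem 3.1

We compare (2) with the linear recursion

$$c_k^*=(1-w_k)m_{k-1}^*+\zeta_k/N_k,\qquad m_k^*=(1-w_k^2)m_{k-1}^*+w_k\zeta_k/N_k,$$

where $m_0^*=m_0=0$. Note that $\operatorname{var}(m_k^*)=v_k\Sigma$. The main step is to show that the relative error of this comparison is small, uniformly in $k$ and in the schedule.

**Lemma C.1.** *Under (C1)–(C3), there is an event $\mathcal E$ with $P(\mathcal E^c)\le C/n_1$ on which Lemma B.1 applies to the full sample, every $c_k$ lies in the ball of (C2), and $\|S_K^{-1}\|\le2/N$. Moreover,*

$$|c_k1_{\mathcal E}|_4\le Cs_k,\qquad|(c_k-c_k^*)1_{\mathcal E}|_2\le Cs_kn_1^{-1/2},\qquad|(S_K/N-I)1_{\mathcal E}|_2\le Cn_1^{-1/2}.$$

**Proof.** *Step 1: bounding variables.* The following quantities do not involve the nonlinear recursion:

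$$X_k=1+\frac{\|\zeta_k\|+\|A_k(0)-n_kI\|+\|\hat A_k-n_kI\|}{\sqrt{n_k}}+\|g_k-\zeta_k\|,\qquad\eta_k=\frac{\sqrt{n_k}X_k}{N_k},$$

$$\gamma_k=(1-w_k)(\|m_{k-1}^*\|+s_{k-1})+\eta_k,\qquad\bar\gamma_k=\frac1{N_k}\sum_{l\le k}n_l\gamma_l,\qquad F_k=\Big\|\frac1{N_k}\sum_{l\le k}A_l(0)-I\Big\|,$$

$$D_k=F_{k-1}+\bar\gamma_{k-1}+\gamma_k+\frac{X_k}{\sqrt{n_k}},\qquad\Gamma_k=\frac{D_k(w_k\gamma_k+\eta_k)}{s_k},\qquad\Gamma=\sum_kw_k\Gamma_k .$$

Here $F_0=\bar\gamma_0=0$. By (C1)–(C3) and Lemma A.1(i)–(ii),

$$|X_k|_4\le C,\qquad|\eta_k|_4\le C\sqrt{w_k/N_k},\qquad|\gamma_k|_4+|\bar\gamma_k|_4+|F_k|_4\le Cs_k .$$

Consequently,

$$|\Gamma_k|_2\le C\big(s_{k-1}+n_k^{-1/2}\big)\Big(w_k+\frac{\sqrt{w_k/N_k}}{s_k}\Big)\le C\big(w_ks_{k-1}+N_k^{-1/2}\big).$$

The last step uses $s_k\ge N_k^{-1/2}$ and $s_{k-1}\le s_k+w_ks_{k-1}$. Lemma A.1 now gives

$$|\Gamma_k|_2+|\Gamma|_2\le Cn_1^{-1/2}.\tag{C.1}$$

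Next, $\max_k\|m_k^*\|\le\sum_kw_k\eta_k$ and $\max_k\eta_k^2\le\sum_k\eta_k^2$. By Lemma A.1(iii), $|\max_k\gamma_k|_2\le Cn_1^{-1/2}$. Sample means form a reverse martingale, so Doob's inequality gives the same bound for $\max_kF_k$.

For a small constant $\delta\le\delta_0$, let $\mathcal E$ be the event that $\max_k\gamma_k$, $\max_kF_k$, $\Gamma$ and $\|\bar\zeta\|$ are all at most $\delta$. Once $\delta$ is fixed, Chebyshev's inequality gives $P(\mathcal E^c)\le C/n_1$.

*Step 2: induction on $\mathcal E$.* We claim that

$$\|c_k\|\le4\gamma_k,\qquad\|m_k-m_k^*\|\le C_1s_k\sum_{l\le k}w_l\Gamma_l .\tag{C.2}$$

The constants in this step, including $C_1$, do not depend on $\delta$ when $\delta$ is small. We may therefore assume $C_1\delta\le1$.

Suppose that (C.2) holds for all indices below $k$. Then $\|m_{k-1}\|\le\|m_{k-1}^*\|+s_{k-1}$, so

$$(1-w_k)\|m_{k-1}\|+\eta_k\le\gamma_k .$$

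Condition (C2) gives $\|B_l-A_l(0)\|\le Cn_l\gamma_l$ for $l<k$, and hence

$$\|S_l-N_lI\|\le CN_l(F_l+\bar\gamma_l)\tag{C.3}$$

for $l<k$. Put $G_k=S_{k-1}+\hat A_k$. Since $\|\hat A_k-n_kI\|\le N_k\eta_k\le N_k\delta$, for small $\delta$ we have $\|G_k^{-1}\|\le2/N_k$ and $\|S_{k-1}\|\le2N_{k-1}$. Also $\|g_k\|\le N_k\eta_k$. Therefore

$$\|c_k\|=\|G_k^{-1}(S_{k-1}m_{k-1}+g_k)\|\le4(1-w_k)\|m_{k-1}\|+2\eta_k\le4\gamma_k .$$

This is the first part of (C.2). It extends (C.3) to $l=k$, so $\|S_k^{-1}\|\le2/N_k$.

For $Y=\hat A_k$ or $Y=B_k$ we have $\|Y-n_kI\|\le Cn_kD_k$. Using $(1-w_k)n_k=w_kN_{k-1}$,

$$(S_{k-1}+Y)^{-1}Y-w_kI=(S_{k-1}+Y)^{-1}\big\{(1-w_k)(Y-n_kI)-w_k(S_{k-1}-N_{k-1}I)\big\}.$$

Thus, with $V_k=S_k^{-1}B_k$,

$$\|G_k^{-1}\hat A_k-w_kI\|+\|V_k-w_kI\|\le Cw_k(1-w_k)D_k .\tag{C.4}$$

Furthermore, $\|G_k-N_kI\|\le CN_kD_k$ and $X_k\ge1$, so

$$\|G_k^{-1}g_k-\zeta_k/N_k\|\le2X_k/N_k+CD_k\eta_k\le CD_k\eta_k .$$

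Since $c_k=(I-G_k^{-1}\hat A_k)m_{k-1}+G_k^{-1}g_k$, these bounds give

$$c_k=(1-w_k)m_{k-1}+\zeta_k/N_k+\omega_k,\qquad\|\omega_k\|\le Cs_k\Gamma_k .\tag{C.5}$$

Substituting in $m_k=m_{k-1}+V_k(c_k-m_{k-1})$, we find

$$m_k-m_k^*=(1-w_k^2)(m_{k-1}-m_{k-1}^*)+V_k\omega_k+(V_k-w_kI)(\zeta_k/N_k-w_km_{k-1}).$$

By (C2), $\|V_k\|\le Cw_k$. Together with (C.4) and (C.5), this bounds the sum of the last two terms by $C_1w_ks_k\Gamma_k$, which defines $C_1$. Since $(1-w_k^2)s_{k-1}\le s_k$, the induction is complete.

*Step 3: conclusion.* On $\mathcal E$, (C.2) and (C.5) give $\|c_k-c_k^*\|\le Cs_k(\Gamma+\Gamma_k)$. The three moment bounds follow from (C.1)–(C.3). ∎

**Lemma C.2.** *Let $d_k=c_k^*-\bar\zeta$. Under (C1)–(C3),*

$$E\Big[\Big\|\tilde\beta_K-\hat\beta_N-\frac1N\sum_kn_kT(d_k)\Big\|1_{\mathcal E}\Big]\le Cn_1^{-1/2}R_K .$$

**Proof.** Put $Q=NR_K=\sum_kn_ks_k^2\ge1$ and $e_k=c_k-\hat\beta_N$. Lemmas A.1, B.1 and C.1 give

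$$|\hat\beta_N1_{\mathcal E}|_4+|e_k1_{\mathcal E}|_4+|d_k|_4\le Cs_k,\qquad|(e_k-d_k)1_{\mathcal E}|_2\le Cs_kn_1^{-1/2}.$$

On $\mathcal E$, equation (1) and $\sum_kM_k(\hat\beta_N)=0$ imply

$$S_K(\tilde\beta_K-\hat\beta_N)=\sum_kr_k,\qquad r_k=M_k(c_k)+B_ke_k-M_k(\hat\beta_N).\tag{C.6}$$

By Taylor's theorem, $\|r_k\|\le Cn_k\|e_k\|^2$, so $|\sum_kr_k1_{\mathcal E}|_2\le CQ$. By Lemma C.1, replacing $S_K^{-1}$ with $I/N$ therefore costs at most $Cn_1^{-1/2}R_K$ in expectation.

Let $T_k(d)=-\frac12\partial^2M_k(0)[d,d]$. On $\mathcal E$,

$$\|r_k-T_k(d_k)\|\le Cn_k\big\{(\|c_k\|+\|\hat\beta_N\|)^3+\|e_k-d_k\|(\|e_k\|+\|d_k\|)\big\}.$$

The expectations of these bounds sum to at most $Cn_1^{-1/2}Q$.

It remains to bound $\sum_kW_k(d_k)$, where $W_k=T_k-n_kT$. We identify $W_k$ with a symmetric bilinear map. It is centered, independent of earlier blocks, and satisfies $|W_k|_4\le C\sqrt{n_k}$. Put $h_k=(1-w_k)m_{k-1}^*$, so that $d_k=h_k-\bar\zeta+\zeta_k/N_k$. By Hölder's inequality,

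$$E\|W_k(d_k)-W_k(h_k-\bar\zeta)\|\le Cw_ks_k\le Cn_ks_k^3,$$

which again sums to at most $Cn_1^{-1/2}Q$. Finally,

$$\sum_kW_k(h_k-\bar\zeta)=\sum_kW_k[h_k,h_k]-2\Big(\sum_kW_k[h_k,\cdot\,]\Big)\bar\zeta+\Big(\sum_kW_k\Big)[\bar\zeta,\bar\zeta].$$

The three sums on the right are sums of martingale differences. Their $L^2$ norms are at most $C(Q/n_1)^{1/2}$, $CQ^{1/2}$ and $CN^{1/2}$, respectively. Since $|\bar\zeta|_4\le CN^{-1/2}$ and $Q\ge1$, the whole expression has $L^1$ norm at most $Cn_1^{-1/2}Q$. ∎

**Proof of Theorem 3.1.** Lemma C.2 and $|d_k|_2\le Cs_k$ give $E(\Delta_K1_{\mathcal E})\le CR_K$. Markov's inequality proves the upper bound.

For the lower bound, note that $c_k^*$ is a linear combination of the scores $\psi(z_i,0)$, with nonnegative weights summing to one. Hence $\operatorname{cov}(c_k^*,\bar\zeta)=\Sigma/N$, and $\operatorname{var}(d_k)=\sigma_k^2\Sigma$, where

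$$\sigma_k^2=\check v_k-1/N,\qquad\check v_k=(1-w_k)^2v_{k-1}+w_k/N_k\ge v_k/4 .$$

Since $n_1\le N/2$, we have $Q-1=\sum_{k\ge2}n_kv_k\ge1/2$. Using $n_1\check v_1=1$,

$$Q_0:=\sum_kn_k\sigma_k^2=\sum_{k\ge2}n_k\check v_k\ge(Q-1)/4\ge Q/12 .$$

Every weight in $m_k^*$ is at most $s_kn_1^{-1/2}$. This follows by induction from $(1-w_k^2)s_{k-1}\le s_k$ and $1/N_k\le s_kn_1^{-1/2}$. The same bound then holds for the weights in $c_k^*$ and $\bar\zeta$, and so for the absolute weights in $d_k$.

The Berry–Esseen theorem states that, for independent centered $Y_i$ with total variance one, the distribution function of $\sum_iY_i$ is uniformly within $C\sum_iE|Y_i|^3$ of the standard normal one. Applied to the first coordinate of $d_k$ when $\sigma_k>0$, it gives

$$P(\|d_k\|^2\le2t\sigma_k^2)\le C\sqrt t+Cs_k/(\sigma_k\sqrt{n_1}).$$

Now use Lemma B.2 with $\pi_k=n_k\sigma_k^2/Q_0$ and $U_k=\|d_k\|^2/\sigma_k^2$. By the Cauchy–Schwarz inequality, $\sum_k\pi_ks_k/\sigma_k\le(Q/Q_0)^{1/2}\le\sqrt{12}$. Thus, for every $t>0$,

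$$P\Big(\sum_kn_k\|d_k\|^2\le tQ_0\Big)\le C(\sqrt t+n_1^{-1/2}).$$

By (C4), $\|\sum_kn_kT(d_k)\|\ge C^{-1}\sum_kn_k\|d_k\|^2$. If $\Delta_K\le\epsilon R_K$, then either the leading term in Lemma C.2 has norm at most $2\epsilon R_K$, or the remainder has norm at least $\epsilon R_K$. Therefore

$$P(\Delta_K\le\epsilon R_K)\le C(\epsilon^{1/2}+\epsilon^{-1}n_1^{-1/2}).$$

Replacing $\epsilon$ by $\max(\epsilon,n_1^{-1/3})$ gives the stated bound. The criterion for equivalence follows from the two bounds. ∎

## D: Proofs of Theorem 3.4 and Remarks 3.3 and 3.5

**Proof of Theorem 3.4.** For equal blocks $w_k=1/k$, and the linear recursion has the solution

$$m_k^*=\frac{k+1}{kn}\sum_{l\le k}\frac{\zeta_l}{l(l+1)},\qquad c_k^*=\frac1n\Big\{\sum_{l<k}\frac{\zeta_l}{l(l+1)}+\frac{\zeta_k}k\Big\}.$$

Let $\xi=n^{-1/2}\sum_{l\le K}\zeta_l/\{l(l+1)\}$. Then $|\sqrt n\,d_k-\xi|_2\le C(k^{-1}+K^{-1/2})$. Since $R_K\le1/n$, Lemma C.2 yields

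$$n(\tilde\beta_K-\hat\beta_N)=\frac1K\sum_kT(\sqrt n\,d_k)+O_p(n^{-1/2})=T(\xi)+O_p(n^{-1/2}+K^{-1/2}).$$

We have $\operatorname{var}(\xi)\to\kappa\Sigma$ and $\operatorname{cov}(\xi,\sqrt N\bar\zeta)=O(K^{-1/2})$. Both vectors are weighted sums of scores with weights at most $n^{-1/2}$. The Lyapunov central limit theorem gives $(\sqrt N\bar\zeta,\xi)\xrightarrow{d}(Z_0,\sqrt\kappa Z)$. By Lemma B.1, $\hat\beta_N=\bar\zeta+O_p(1/N)$, and the joint limit follows.

If $K=o(n)$, equivalence follows from Theorem 3.1. Otherwise $K/n$ is bounded away from zero along a subsequence. Since $\sqrt N\Delta_K=\sqrt{K/n}\;n\Delta_K$, and $P\{T(Z)=0\}=0$ when $T\not\equiv0$, equivalence then fails. ∎

**Proof of Remarks 3.3 and 3.5.** By (C3),

$$E\Big\|\sum_k\hat A_k-NI\Big\|\le C\sqrt{KN},\qquad E\Big\|\sum_k(g_k-\zeta_k)\Big\|\le CK .$$

When $K=o(N)$, these bounds and Lemma B.1 give

$$\hat\beta^{\rm CEE}-\hat\beta_N=\{I+o_p(1)\}\frac1N\sum_k(g_k-\zeta_k)+O_p(\sqrt K/N)=O_p(K/N).$$

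In the setting of Remark 3.5, Lemma B.1 and a Taylor expansion at the block root show that $g_k-\zeta_k-T(\zeta_k/\sqrt n)\to0$ in probability, uniformly in $k$. These differences are bounded in $L^2$, so they tend to zero in $L^1$. The vectors $T(\zeta_k/\sqrt n)$ are independent, with mean $E\,T(Z)$ and bounded variance. Their average therefore tends to $E\,T(Z)$. ∎

## E: Proofs of Theorem 3.6 and Corollary 3.8

**Proof of Theorem 3.6.** Define

$$f(\ell)=\log q(1-e^{-\ell})=2\log(2-e^{-\ell})-\ell,\qquad\text{so that}\qquad f'(\ell)=\frac2{2e^\ell-1}-1 .$$

The function $f$ is strictly concave, with $f(0)=0$ and $f'(0)=1$. Hence $\theta(e^\ell)=1-f(\ell)/\ell$ increases strictly from zero. Since $\theta(3/2)>1/2$, the number $\rho_\nu$ exists, is unique, and is less than $3/2$. The tangent $f_0+f_1\ell$ to $f$ at $\ell_\nu=\log\rho_\nu$ therefore has $f_0>0$ and $f_1>0$.

For (a), put $\ell_k=\log(N_k/N_{k-1})$ for $k\ge2$. Then $\log q(w_k)=f(\ell_k)\le f_0+f_1\ell_k$. Every product $\prod_{l=j+1}^kq(w_l)$ is thus at most $e^{f_0K}(N/n_1)^{f_1}$, and (A.1) gives

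$$NR_K\le K^2e^{f_0K}N^{(1-\nu)f_1}.$$

By the definitions of $\tau_\nu$ and $\rho_\nu$,

$$f_0\tau_\nu+(1-\nu)f_1=(1-\nu)f(\ell_\nu)/\ell_\nu=1/2 .$$

So $\limsup K/\log N<\tau_\nu$ implies $NR_K=o(\sqrt N)$, and Theorem 3.1 applies.

For (b), let $\rho=e^{(1-\nu)/\tau}<\rho_\nu$, and take

$$n_1=\lceil K\rho^{K\nu/(1-\nu)}\rceil,\qquad n_k=\lceil n_1\rho^{k-1}\rceil .$$

Then $N\asymp n_1\rho^K$. It follows that $K/\log N\to\tau$, that $n_1=N^{\nu+o(1)}$, and that $N^\nu\le n_1\le N/2$ for large $K$. By Proposition 2.1(c),

$$\sqrt NR_K=N^{1/2-\nu-(1-\nu)\theta(\rho)+o(1)}\to\infty,$$

because $\theta(\rho)<\theta(\rho_\nu)$. The lower bound in Theorem 3.1 completes the proof. ∎

**Proof of Corollary 3.8.** By Lemma B.1, $\hat\beta_N\to\beta_0$ in probability. In case (a), $R_K\ge\Pi_\infty^2/n_1>0$, and $n_1\le N/2$ for large $K$. Apply the lower bound of Theorem 3.1 and let $\epsilon\downarrow0$. In case (b), $R_K\to0$. Apply the upper bound with $\epsilon=R_K^{1/2}$. ∎

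## F: Proof of Theorem 4.1

**Part (a).** We use the original coordinates, and denote the intercept by $\vartheta$. All constants are uniform over $\vartheta\in[0,1]$. Let $k(i)$ be the block containing observation $i$, and note that $1\le L\le N$.

By Lemma B.1 and Chebyshev's inequality, the following hold outside an event of probability at most $C/(\epsilon L)$: the design has full rank, $\hat\beta_N$ is a root, and $\|\hat\beta_N-\beta_0\|^2\le\epsilon L/N$. Suppose that they hold and that $\Delta_K\le\epsilon L/N$. Then $S_K$ is invertible and $\|\tilde\beta_K-\beta_0\|^2\le4\epsilon L/N\le4$.

The intercept coordinates of the full and linearized equations read

$$\sum_ie^{x_i'\hat\beta_N}=\sum_iy_i=\sum_ie^{x_i'\check\beta_{k(i)}}\{1+x_i'(\tilde\beta_K-\check\beta_{k(i)})\}.$$

With $\phi(t)=1-e^t(1-t)$, this gives the exact identity

$$\sum_i\big(e^{x_i'\tilde\beta_K}-e^{x_i'\hat\beta_N}\big)=\sum_ie^{x_i'\tilde\beta_K}\,\phi\big(x_i'(\check\beta_{k(i)}-\tilde\beta_K)\big).\tag{F.1}$$

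We have $\phi(t)\ge\min(1,t^2)/4$. Indeed, $\phi(t)/t^2=\int_0^1se^{st}ds$ is increasing, $\phi$ is decreasing on $(-\infty,0]$, and $\phi(-1)>1/4$. The left side of (F.1) is at most $CN\Delta_K\le C\epsilon L$. Using the bound on $\|\tilde\beta_K-\beta_0\|$, we conclude that

$$\sum_i\min\big[1,\{x_i'(\check\beta_{k(i)}-\beta_0)\}^2\big]\le C_2\epsilon L\tag{F.2}$$

for a constant $C_2$.

The slopes are fixed, so $x_i'(\check\beta_{k(i)}-\beta_0)=\hat\vartheta_i-\vartheta$ for a statistic $\hat\vartheta_i$ of the first $N_{k(i)}$ observations. Let $p_\vartheta$ be their joint density. Its Fisher information is at most $CN_{k(i)}$. For any $h>0$,

$$\bar P(|\hat\vartheta_i-\vartheta|\le h)\le2h\int\sup_\vartheta p_\vartheta\le2h\Big(1+\int_0^1E_\vartheta|\partial_\vartheta\log p_\vartheta|\,d\vartheta\Big)\le Ch\sqrt{N_{k(i)}} .$$

We may assume $2C_2\epsilon<1$, since the claim is otherwise trivial. Apply Lemma B.2 with

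$$\pi_i=\frac1{LN_{k(i)}},\qquad U_i=N_{k(i)}\min\{1,(\hat\vartheta_i-\vartheta)^2\}.$$

It shows that (F.2) has probability at most $C\sqrt\epsilon$. Hence

$$\bar P(\Delta_K\le\epsilon L/N)\le C\{\sqrt\epsilon+1/(\epsilon L)\}.$$

Replacing $\epsilon$ by $\max(\epsilon,L^{-2/3})$ proves (a).

**Part (b).** Return to the normalized coordinates, with $\eta_k$ and $F_k$ as in Lemma C.1. Put

$$\lambda_k=N_k^{-1}\Big\|\sum_{l<k}\zeta_l\Big\|+\eta_k+N_k^{-1/2}.$$

As in that lemma, $E\lambda_k^2\le C/N_k$ and $E\max_k\lambda_k^2\le C/n_1$. Consider the event that $\max_k\lambda_k$, $\max_kF_k$, $\|\bar\zeta\|$ and $\sum_kn_k\lambda_k^2N_k^{-1/2}$ are all at most a small constant $\delta$. By Lemma A.1(iii), its complement has probability at most $Cn_1^{-1/2}$.

On this event we show by induction that $\|c_k\|\le2\lambda_k$. If this holds below $k$, then $\|(S_{k-1}+\hat A_k)^{-1}\|\le2/N_k$, as in Lemma C.1. Taylor's theorem gives

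$$\Big\|a_{k-1}+b_{k-1}-\sum_{l<k}\zeta_l\Big\|\le C\sum_{l<k}n_l\lambda_l^2\le C\delta\sqrt{N_k}\le\sqrt{N_k}.$$

Substitution in (4) yields $\|c_k\|\le2\lambda_k$.

It follows that $\|S_K^{-1}\|\le2/N$. The identity (C.6) holds for any expansion points, so on this event

$$\Delta_K\le\frac CN\sum_kn_k(\lambda_k^2+\|\bar\zeta\|^2).$$

The right side has expectation at most $CL/N$, and Markov's inequality completes the proof. ∎
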